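\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,times}
\newcommand{\eps}{\varepsilon}
\newcommand{\Loss}{\textrm{Loss}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\title{Optimal Rates for Probabilistic Boosting\\ with Matryoshki and Branching Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many nodes a tree-like ensemble needs to boost a probabilistic weak learner of edge $\eps$ to training error $\delta$. For the matryoshka, or nested decision tree, Grossmann proved an error bound of order $1/T$ with $T$ nodes. We show that the optimal rate, over all ways of nesting, is $\exp(-\Theta(\sqrt{\eps^{\tau}T}))$, where $\tau=1/\log_2(\sqrt5-1)\simeq3.27$. We then allow leaves to be merged freely, which gives branching programs, and find the optimal size together with its leading constant: as $\eps,\delta\to0$, $(\frac{27}{512}+o(1))\,\eps^{-3}\ln^2(1/\delta)$ nodes are necessary and sufficient.
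\end{abstract}

\section{Introduction}

A decision tree classifies an input by routing it through weak classifiers, remembering nothing but the current node. Compared with a weighted vote such as Adaboost~\cite{FS}, this simplicity is costly in size: under the weak learner hypothesis, the error bound of a tree decreases only as a small power of its number $T$ of nodes~\cite{KM,G}.

One remedy is to merge leaves. Grossmann~\cite{G} collects the leaves of a tree so that it can serve as a node of another tree, and calls the recursive construction a \emph{matryoshka}. His main result is the bound $M_2(T,\rho)$, obtained by applying $x\mapsto x(1+x)/2$ to $\rho=\sqrt{1-4\eps^2}$ a total of $\log_2T$ times, where $\eps$ is the edge of the weak learner. Each application at most halves $x$ and multiplies $1-x$ by at most $3/2$. Thus $M_2(T,\rho)\ge\rho/T$, and the bound stays above $1/2$ until $T$ is of order $\eps^{-3.41\ldots}$.

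Unrestricted merging gives a \emph{branching program}. Mansour and McAllester~\cite{MM} reach error $\delta$ with $O(\eps^{-4}\ln^2(1/\delta))$ nodes, as does the martingale booster of Long and Servedio~\cite{LS05}. The adaptive martingale booster~\cite{LS08} reduces the dependence on the edge to $\eps^{-3}$, up to logarithmic factors. This is the best guarantee we know of, and we know of no matching lower bound in both $\eps$ and $\delta$.

A parallel line of work concerns the \emph{coin problem}, that of telling apart coins of bias $\frac12\pm\eps$. Valiant~\cite{V} solves it with read-once AND/OR formulas of size $O(\eps^{-\tau}\ln^2(1/\delta))$, where
\[
\tau=1/\log_2(\sqrt5-1)\simeq3.27 .
\]
Boppana~\cite{B89} showed that each of the two factors is needed for such formulas, and Dubiner and Zwick~\cite{DZ} that their product is needed, even with exclusive-or gates. For read-once branching programs of length $n$ and constant error, Braverman, Garg and Zamir~\cite{BGZ} found that the required width passes from logarithmic to polynomial near $\eps=n^{-1/3}$.

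Our first contribution is the optimal rate of matryoshki. We replace the bound $M_2$ by $2\exp(-c\sqrt{\eps^\tau T})$, still using trees of two nodes, by making Valiant's construction work with an arbitrary weak learner. We then prove that no nesting of trees, whatever their sizes and shapes, improves on this by more than the constants.

Our main contribution is the optimal size of a boosted branching program,
\begin{equation}
T=\Bigl(\frac{27}{512}+o(1)\Bigr)\frac{\ln^2(1/\delta)}{\eps^3}\qquad(\eps,\delta\to0,\textrm{ at any relative speed}).\label{eq:main}
\end{equation}
The order of magnitude of the upper bound is essentially that of~\cite{LS08}. What is new is a lower bound valid for every algorithm, and a booster that meets it, leading constant included. This booster calls the weak learner once per node. It evaluates asymptotically at most $9/8$ times as many weak classifiers per input as the bound of Adaboost requires.

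Section~\ref{sec:model} defines the model. Section~\ref{sec:transfer} shows how to train a fixed architecture, which reduces boosting to the coin problem. Sections~\ref{sec:mat} and~\ref{sec:bp} treat matryoshki and branching programs, and are independent of each other. We end with the scope of the results and some open questions.

\section{Probabilistic weak learners and architectures}\label{sec:model}

We use the setting of~\cite{G}. A dataset consists of inputs $X_n$, labels $y_n\in\{-1,+1\}$ and weights $D(n)$ that sum to one. A probabilistic classifier gives a random answer $h(X)\in\{-1,+1\}$, drawn independently at each invocation. Throughout,
\[
0<\eps\le\tfrac14,\qquad p=\tfrac12+\eps,\qquad q=\tfrac12-\eps .
\]

\begin{description}
\item[Definition:] A \emph{weak learner of edge $\eps$} returns, for any weights $D'$, a probabilistic classifier with $\sum_nD'(n)\Pr[h(X_n)\ne y_n]\le q$.

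\item[Definition:] A \emph{program} of size $T$ is an acyclic graph with a root $o$, two leaves labeled $+$ and $-$, and $T$ inner nodes. Each inner node $s$ holds a weak classifier $h_s$ and passes its input to the child $s_+$ or $s_-$, according to the answer of $h_s$. The output is the label of the leaf reached. The root and the children may be drawn from fixed distributions, independently of everything else; a function evaluated at $o$ or $s_\pm$ then denotes the corresponding average. The graph without its classifiers is an \emph{architecture}.

\item[Definition:] A \emph{matryoshka} is a weak classifier (size 1), a possibly random constant (size 0), or an expression $[m_1;m_2,m_3]$ made of three matryoshki, whose sizes add up. This expression runs $m_1$, then returns the answer of $m_2$ if $m_1$ answered $+$, and that of $m_3$ otherwise.
\end{description}

Any decision tree whose nodes are matryoshki is an iterated bracket, so the definition covers all nestings of all trees. A matryoshka is a program of the same size: redirect the edges that enter the leaves of $m_1$ to the roots of $m_2$ and $m_3$. Note that a tree used as a node returns a sign, like any other node. We come back to this point in Section~\ref{sec:disc}.

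Let $\cE(T,\eps)$ be the best bound on the expected training error $E(\Loss)$ that an algorithm can guarantee, over all datasets and all weak learners of edge $\eps$, when it must output a program of size at most $T$. Let $\cE_M(T,\eps)$ be the same quantity for matryoshki. The algorithm may call the weak learner any number of times. As in the bounds of~\cite{G}, the probabilities $\Pr[h(X_n)=y_n]$ are taken to be known during training.

\section{Boosting a fixed architecture}\label{sec:transfer}

Our reference is the \emph{noisy oracle}, which gives the true label with probability $p$ on every input. Given an architecture, let $\phi_y(s)$ be the probability of misclassifying an input of label $y$ that starts at $s$, when all nodes hold the noisy oracle. At an inner node,
\begin{equation}
\phi_y(s)=\phi_y(s_y)+q\,\Delta_y(s),\quad\textrm{where}\quad\Delta_y(s)=\phi_y(s_{-y})-\phi_y(s_y).\label{eq:rec}
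\end{equation}
A weak learner may return the noisy oracle at every call, as observed in~\cite{G}. On a dataset with two equally weighted classes, every program then has
\begin{equation}
E(\Loss)=\tfrac12\bigl(\phi_+(o)+\phi_-(o)\bigr).\label{eq:noisy}
\end{equation}
Our lower bounds are bounds on this quantity.

\subsection{Boosting property}

We now show that an arbitrary weak learner can be made to do as well as the noisy oracle. The argument is that of Freund's boost-by-majority~\cite{F}, applied to a general graph.

Call an architecture \emph{monotone} if $\Delta_+(s)\ge0$ and $\Delta_-(s)\ge0$ at all inner nodes. We train the nodes of a monotone architecture one at a time, parents before children. When the turn of $s$ comes, the probability $\pi(s,n)$ that $X_n$ visits $s$ is already determined. We obtain $h_s$ by calling the weak learner with the weights
\begin{equation}
D_s(n)=D(n)\,\pi(s,n)\,\Delta_{y_n}(s)/Z_s,\label{eq:weights}
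\end{equation}
where $Z_s$ normalizes them. If $Z_s=0$, any weights will do.

Consider the hybrid program in which the untrained nodes hold the noisy oracle. When $s$ is trained, its descendants are all untrained. By Eq.~(\ref{eq:rec}), the expected error of the hybrid therefore changes by
\[
\sum_nD(n)\,\pi(s,n)\,\Delta_{y_n}(s)\bigl(\Pr[h_s(X_n)\ne y_n]-q\bigr),
\]
which is at most zero by the weak learner hypothesis. The initial error is $\sum_nD(n)\phi_{y_n}(o)$. Every monotone architecture trained in this way thus satisfies
\begin{equation}
E(\Loss)\le\max\{\phi_+(o),\phi_-(o)\}.\label{eq:transfer}
\end{equation}

\subsection{Training with an unknown edge}

The weights~(\ref{eq:weights}) depend on $\eps$. A user who only specifies a target error $\delta$ can try the edges $\frac14,\frac18,\ldots$ in turn, each with the size prescribed below, and stop when the training error is at most $\delta$. This happens at the latest at the first guess not exceeding $\eps$. The prescribed sizes grow geometrically, so the final size and the total number of calls increase by a constant factor at most.

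\section{Matryoshka decision trees}\label{sec:mat}

For a matryoshka $m$, let $f(r)$ be the probability that it answers $+$ when each weak classifier independently answers $+$ with probability $r$. Then $\phi_-(o)=f(q)$ and $\phi_+(o)=1-f(p)$.

\subsection{Upper bound for the 2-matryoshka}

We nest the two trees of two nodes alternately, which gives Valiant's formula~\cite{V}. We include its analysis for completeness. Let $\psi=(\sqrt5-1)/2$, and let $b$ be the constant that equals $+$ with probability $2\psi-1$. Define
\[
m^{(0)}=[h;+,b],\qquad\tilde m^{(k)}=[m^{(k)};m^{(k)},-],\qquad m^{(k+1)}=[\tilde m^{(k)};+,\tilde m^{(k)}],
\]
where each occurrence is a separate copy, to be trained separately. Then $m^{(k)}$ has size $4^k$. Its output is a nondecreasing function of the answers of its nodes. Fixing the answers along a path to a node $s$, and comparing the two answers of $s$, shows that the architecture is monotone.

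For $m^{(0)}$ one has $f(\frac12\pm\eps)=\psi\pm2(1-\psi)\eps$. Passing from $k$ to $k+1$ applies the increasing map $\Phi(x)=1-(1-x^2)^2$. This map fixes $\psi$, with slope $\lambda=4\psi^2=4^{1/\tau}$, and $|\Phi''|\le8$ on $[0,1]$.

Let $d_k$ be the distance to $\psi$ of either of the two orbits. Taylor's formula gives $d_{k+1}\ge\lambda d_k(1-3d_k)$, which is at least $\frac54d_k$ when $d_k\le\frac1{20}$. If $d_0,\ldots,d_k\le\frac1{20}$, then $\sum_{i<k}d_i\le\frac15$, and hence $d_k\ge\frac25\lambda^kd_0$. The distance thus exceeds $\frac1{20}$ within $\log_\lambda(1/\eps)+O(1)$ steps.

Next, $\Phi(x)-x=x(1-x)(x^2+x-1)$ has the sign of $x-\psi$ on $(0,1)$, so the orbits of $\psi\mp\frac1{20}$ tend monotonically to 0 and 1. After a bounded number of further steps, both errors $\phi_\pm(o)$ are at most $\frac18$. This happens at a level $k_0$ with $4^{k_0}=O(\eps^{-\tau})$.

Finally, $\Phi(z)\le4z^2$ and $1-\Phi(1-z)\le4z^2$. For $k\ge k_0$, both errors are therefore at most $\frac14\,2^{-2^{k-k_0}}$, and for every $k$ they are at most $2\cdot2^{-2^{k-k_0}}$. Taking $4^k\le T<4^{k+1}$ and using Eq.~(\ref{eq:transfer}), we get, with an absolute constant $c>0$,
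\begin{equation}
\cE_M(T,\eps)\le2\exp\bigl(-c\sqrt{\eps^\tau T}\bigr).\label{eq:matup}
\end{equation}

\subsection{Bound on the slope of a matryoshka}

We now ask whether larger or irregular trees could do better, and begin by bounding $f'$. Let $\cH(x)=-x\ln x-(1-x)\ln(1-x)$ and $\beta=\tau/(\tau-1)$. We use Boppana's two-variable entropy inequality~\cite{B89}:\footnote{Its proof is computer assisted; see~\cite{B23} for the history. We need it only for the lower bound of Theorem~1.}
\begin{equation}
\bigl(z\cH(x)\bigr)^\beta+\bigl(x\cH(z)\bigr)^\beta\le\cH(xz)^\beta\qquad(0\le x,z\le1).\label{eq:bop}
\end{equation}
We also need an inequality in the opposite direction. From the expansion $\cH(x)/x=-\ln x+\sum_{k\ge1}\frac{1-x^k}{k(k+1)}$ and from $1-x^kz^k\le(1-x^k)+(1-z^k)$, one has
\begin{equation}
\cH(xz)\le z\cH(x)+x\cH(z).\label{eq:sub}
\end{equation}

Eq.~(\ref{eq:bop}) concerns a bracket with one constant branch, and we extend it to a general bracket. For $x_1,x_2,x_3\in[0,1]$, put
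\[
w=x_1x_2+(1-x_1)x_3,
\]
\[
B_1=|x_2-x_3|\,\cH(x_1),\qquad B_2=x_1\cH(x_2),\qquad B_3=(1-x_1)\cH(x_3).
\]
We claim that
\begin{equation}
B_1^\beta+B_2^\beta+B_3^\beta\le\cH(w)^\beta.\label{eq:mux}
\end{equation}
Replacing $(x_1,x_2,x_3)$ by $(1-x_1,x_3,x_2)$ only exchanges $B_2$ and $B_3$, so we may assume $B_2\le B_3$. Replacing it by $(x_1,1-x_2,1-x_3)$ changes no term, so we may also assume $x_2\ge x_3$. Write $1-x_2=(1-x_3)(1-t)$ with $t\in[0,1]$. Then $x_2-x_3=(1-x_3)t$ and $1-w=(1-x_3)(1-x_1t)$. Applying Eq.~(\ref{eq:bop}) to this last product, and then to $x_1t$, gives
\[
\cH(w)^\beta\ge B_1^\beta+\bigl((1-x_3)x_1\cH(t)\bigr)^\beta+\bigl((1-x_1t)\cH(x_3)\bigr)^\beta.
\]
Let $\xi=x_1(1-t)\cH(x_3)\ge0$. The third term is $(B_3+\xi)^\beta$. By Eq.~(\ref{eq:sub}) applied to $1-x_2$, the second is at least $\max(B_2-\xi,0)^\beta$. Since $B_2\le B_3$, convexity shows that their sum is at least $B_2^\beta+B_3^\beta$. This proves Eq.~(\ref{eq:mux}).

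It follows by induction that every matryoshka of size $T$ satisfies
\begin{equation}
|f'(r)|\le2\,T^{1/\tau}\,\cH(f(r))\qquad(\tfrac14\le r\le\tfrac34).\label{eq:slope}
\end{equation}
Indeed, this holds for constants, and for a weak classifier because $\cH(\frac14)>\frac12$. For a bracket whose parts have functions $f_i$ and sizes $T_i$, one has $f=f_1f_2+(1-f_1)f_3$. With $x_i=f_i(r)$, the induction hypothesis gives $|f'|\le2\sum_iB_iT_i^{1/\tau}$. H\"older's inequality and Eq.~(\ref{eq:mux}) conclude.

\subsection{Lower bound for every nesting}

We measure a matryoshka by
\[
u=-\ln f(q),\qquad v=-\ln(1-f(p)),\qquad Q=[0,u)\times[0,v).
\]
Let $\mu(m)$ be the area of $Q$, an analogue of the length times the width of a relay network~\cite{MS}. If $f$ is identically 0 or 1, then $Q$ is empty. Otherwise $0<f<1$ on $(0,1)$ and $\mu=uv$. The negation $\neg m=[m;-,+]$ has the same size as $m$, and we put $\mu^*(m)=\max\{\mu(m),\mu(\neg m)\}$. Let $T_0=(4\eps)^{-\tau}\ge1$.

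\paragraph{Small matryoshki:}
Suppose that $T\le T_0$ and $0<f<1$. Since $\cH(x)\le x\ln(e/x)$, Eq.~(\ref{eq:slope}) bounds the derivative of $\ln\ln(e/f)$ by $1/(2\eps)$ in absolute value. Thus $\ln(e/f)$ varies by a factor of at most $e$ on $[q,p]$, and likewise $\ln(e/(1-f))$.

If $f$ takes the value $\frac12$ on $[q,p]$, then $u,v\le e\ln(2e)$. If $f<\frac12$ throughout, then $uv\le e\ln(e/f(p))\cdot2f(p)\le2e$. The case $f>\frac12$ is symmetric. Hence
\begin{equation}
\mu^*(m)\le22\qquad\textrm{if }T\le T_0.\label{eq:small}
\end{equation}

\paragraph{One bracket:}
Let $m=[m_1;m_2,m_3]$, and index the quantities of $m_i$ by $i$. Negating $m_1$ and exchanging $m_2$ and $m_3$ if necessary, assume $u_2\le u_3$. Since $f$ is a convex combination of $f_2$ and $f_3$, we have $u\le u_3$ and $v\le\max(v_2,v_3)$. If $v_2\le v_3$, then $Q\subset Q_3$.

Otherwise $v\le v_2$. Moreover, $f\ge f_1f_2$ gives $u\le u_1+u_2$, and $1-f\ge(1-f_1)(1-f_3)$ gives $v\le v_1+v_3$. A point of $Q$ thus lies in $Q_2$ if its abscissa is below $u_2$, in $Q_3$ if its ordinate is below $v_3$, and in the translate $(u_2,v_3)+Q_1$ in the remaining case.

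The same reasoning applies to $[m_1;\neg m_2,\neg m_3]$, which has the same function as $\neg m$. Therefore
\begin{equation}
\mu^*(m)\le\mu^*(m_1)+\mu^*(m_2)+\mu^*(m_3).\label{eq:add}
\end{equation}

\paragraph{Large matryoshki:}
We show by induction on $T$ that $\mu^*(m)\le22(8x-3)$ whenever $x=T/T_0>1$. Take a sub-expression $g$ of $m$ of size at least $T-T_0$, minimal for inclusion. Let $m^\pm$ be $m$ with $g$ replaced by the constant $\pm$; both have size at most $T_0$. The answer of $g$ can be drawn in advance, so $m$ has the same function $f$ as $[g;m^+,m^-]$. Eqs.~(\ref{eq:small}) and~(\ref{eq:add}) give $\mu^*(m)\le44+\mu^*(g)$.

If $g$ is a weak classifier, then $\mu^*(m)\le66$, which suffices. Otherwise $g$ is a bracket whose three parts each have size less than $T-T_0$, and total size at most $T$. According to whether 0, 1, 2 or 3 of them have size above $T_0$, the ratio $\mu^*(m)/22$ is at most
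\[
5,\qquad4+8(x-1)-3,\qquad3+8x-6\qquad\textrm{or}\qquad2+8x-9.
\]
Each of these is at most $8x-3$, which completes the induction.

\medskip
In all cases, $\mu\le22+176\,T/T_0$. The error~(\ref{eq:noisy}) equals $\frac12(e^{-u}+e^{-v})$, which is at least $\frac12e^{-\sqrt\mu}$. Together with Eq.~(\ref{eq:matup}), this proves:

\begin{description}
\item[Theorem 1:] \emph{There is an absolute constant $c>0$ such that, for all $T\ge1$ and $0<\eps\le\frac14$,}
\[
\tfrac12\exp\Bigl(-5-14\sqrt{(4\eps)^\tau T}\Bigr)\le\cE_M(T,\eps)\le2\exp\Bigl(-c\sqrt{\eps^\tau T}\Bigr).
\]
\emph{The upper bound is reached by nesting trees of two nodes.}
\end{description}

\section{Branching programs}\label{sec:bp}

By Theorem~1, a better dependence on $\eps$ requires merges that do not come from nesting. We now allow all merges, build a program, and show that it is asymptotically the smallest possible.

\subsection{Building the program}

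As in martingale boosting~\cite{LS05}, a node $(t,j)$ records a depth $t$ and a count $j\equiv t\pmod2$. The root is $(0,0)$. We confine the count to a diamond whose sides have slope $\nu=2\eps/3$, one third of the drift of the count. In the first half of the diamond, the count saturates at the boundary, as in finite-memory tests~\cite{HC}. In the second half, reaching the boundary ends the computation. Fix an integer $L\ge1$.

\begin{description}
\item[Widening, $0\le t<L$:] Let $w_t$ be the least integer that is at least $\nu t$ and has the parity of $t$. The nodes are the $(t,j)$ with $|j|\le w_t$. The answer $\pm1$ leads to $(t+1,j')$, where $j'$ is the point of $[-w_{t+1},w_{t+1}]$ nearest to $j\pm1$.
\item[Narrowing, $L\le t\le2L$:] If $|j|<\nu(2L-t)$, then $(t,j)$ is an inner node with children $(t+1,j\pm1)$. Otherwise it is identified with the leaf $+$ if $j\ge0$, and with the leaf $-$ if $j<0$.
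\end{description}

With independent, identically distributed answers, the probability of ending at the leaf $+$ is nondecreasing in $j$ at each depth, by backward induction on $t$. The architecture is thus monotone. Since $w_t<\nu t+2$, its size is at most
\begin{equation}
\sum_{t=0}^{L-1}(\nu t+3)+\sum_{k=1}^{L}(\nu k+1)=\nu L^2+4L.\label{eq:size}
\end{equation}

\subsection{Bound on the expected error}

By Eq.~(\ref{eq:transfer}), it suffices to bound the error with the noisy oracle. We count ties as errors, so that by symmetry we may take the label to be $+$. The answers $h_0,h_1,\ldots$ are then independent, with mean $2\eps$. For $\theta=8\eps/3$, Hoeffding's lemma gives
\begin{equation}
E\bigl(e^{\theta(\nu-h_t)}\bigr)\le\exp\bigl(\theta\nu-2\eps\theta+\theta^2/2\bigr)=1.\label{eq:super}
\end{equation}

Let $J_t$ be the count at depth $t$, and $Y_t=\nu t-J_t$. For $t<L$, one has $J_{t+1}\ge\min(J_t+h_t,w_{t+1})$, so $Y_{t+1}\le\max(Y_t+\nu-h_t,0)$. Iterating,
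\[
Y_L\le\max_{0\le k\le L}\ \sum_{t=L-k}^{L-1}(\nu-h_t).
\]
By Eq.~(\ref{eq:super}) and the maximal inequality for nonnegative supermartingales, $\Pr[\theta Y_L\ge z]\le e^{-z}$ for $z\ge0$. That is, $\theta Y_L$ is stochastically dominated by an exponential variable of mean one.

An error requires $J_t\le-\nu(2L-t)$ at some depth $t\ge L$. Equivalently, $\theta Y_t\ge K$, where
\[
K=2\theta\nu L=\tfrac{32}{9}\eps^2L .
\]
From depth $L$ on, the increments of $Y_t$ are $\nu-h_t$. Given the first $L$ answers, the maximal inequality thus bounds the probability of error by $\min(1,e^{\theta Y_L-K})$. Averaging,
\begin{equation}
E(\Loss)\le\int_0^\infty\min(1,e^{z-K})\,e^{-z}\,dz=(1+K)e^{-K}.\label{eq:K}
\end{equation}

For a budget of $T$ nodes, Eq.~(\ref{eq:size}) allows $L=\lfloor\sqrt{T/\nu}-2/\nu\rfloor$. Put
\[
S=2\theta\sqrt{\nu T}=\sqrt{\tfrac{512}{27}\,\eps^3T}.
\]
Then $S\ge K\ge S-4\theta-2\theta\nu\ge S-12\eps$, and so
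\begin{equation}
\cE(T,\eps)\le(1+S)\,e^{12\eps-S}.\label{eq:up}
\end{equation}
If $L\le0$, then $S\le12\eps$ and this bound holds trivially.

\subsection{Lower bound for every program}

We now take any architecture of size $T$, monotone or not, and bound the error~(\ref{eq:noisy}) from below. We associate with the architecture a curve that each node raises on a short interval, and we compare the area under the curve with an energy. This plan is inspired by the comparison of second moment and spread in the maximum overhang theorem of Paterson, Peres, Thorup, Winkler and Zwick~\cite{PPTWZ}. Here, a logarithmic scale captures the dependence on $\delta$, and a count of corners gives the constant.

\paragraph{The curve:}
For a node or leaf $s$ and a real $x$, let
\[
U_s(x)=\phi_-(s)\,e^{x/2}+\phi_+(s)\,e^{-x/2}.
\]
If only one leaf can be reached from $s$, then $U_s=e^{\pm x/2}$. Otherwise both coefficients are positive. We call $\gamma=-\ln U_s$ the \emph{arc} of $s$. Since $U_s''=U_s/4$, every arc satisfies
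\begin{equation}
|\gamma'|\le\tfrac12,\qquad\gamma''=\gamma'^2-\tfrac14.\label{eq:arc}
\end{equation}

Number the inner nodes from 1 to $T$, children before parents. Let $g_k$ be the maximum of the arcs of the two leaves and of the first $k$ nodes. Then $g_0=|x|/2$, and each $g_k$ is $\frac12$-Lipschitz and equals $g_0$ for large $|x|$. The functions $e^{x/2}U_s$ are affine in $e^x$. Hence $g_k$ has finitely many corners, and follows a single arc between consecutive corners.

Put $G=g_T(0)$ and $A=\int(g_T-g_0)$. The error~(\ref{eq:noisy}) is $U_o(0)/2$, and $g_T-g_0\ge\max(G-|x|,0)$. Thus
\begin{equation}
E(\Loss)\ge\tfrac12e^{-G}\qquad\textrm{and}\qquad A\ge G^2.\label{eq:GA}
\end{equation}

\paragraph{Each node acts on a short interval:}
Let $s$ be the $k$th node, $d_k=g_k-g_{k-1}$ and $I_k=\{d_k>0\}$. This set is defined by finitely many strict inequalities that are affine in $e^x$, so it is an open interval, possibly empty. On it, $g_k$ is the arc of $s$, and $U_s$ is smaller than both $U_{s_+}$ and $U_{s_-}$. This holds for random children too, since their functions are averages of earlier ones. By Eq.~(\ref{eq:rec}), writing $\Delta_\pm=\Delta_\pm(s)$,
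\[
U_s-U_{s_+}=q\Delta_+e^{-x/2}-p\Delta_-e^{x/2},\qquad U_s-U_{s_-}=q\Delta_-e^{x/2}-p\Delta_+e^{-x/2}.
\]
So $x\in I_k$ implies $\frac qp\Delta_+<\Delta_-e^x<\frac pq\Delta_+$. This forces $\Delta_\pm>0$, and
\begin{equation}
|I_k|\le2a,\qquad\textrm{where }a=\ln(p/q).\label{eq:window}
\end{equation}

\paragraph{Counting corners:}
The corners of $g_{k-1}$ cut $I_k$ into $r_k$ pieces; put $r_k=1$ if $I_k$ is empty. Step $k$ destroys $r_k-1$ corners and creates at most two, at the ends of $I_k$. Since $g_0$ has one corner and $g_T$ has at least one, $\sum_kr_k\le3T$. The function $1-r^{-2}$ is increasing and concave, so
\begin{equation}
\sum_k\bigl(1-r_k^{-2}\bigr)\le\tfrac89T.\label{eq:corners}
\end{equation}

\paragraph{Energy:}
Let $W_k=\int(\frac14-g_k'^2)$, so that $W_0=0$, and let $\|\cdot\|$ be the $L^2$ norm. The function $d_k$ vanishes at the ends of $I_k$, and $g_k''\ge-\frac14$ on $I_k$. Integrating by parts,
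\[
W_k-W_{k-1}=\int_{I_k}\bigl(d_k'^2-2g_k'd_k'\bigr)=\|d_k'\|^2+2\int_{I_k}g_k''d_k\ge\|d_k'\|^2-\frac12\int d_k.
\]
Also, $\frac14-g_T'^2\le\frac12-g_T'$, and the integral of the right side over $x>0$ is $G$. Using $\frac12+g_T'$ for $x<0$, we get $W_T\le2G$. Summing over $k$,
\begin{equation}
\sum_k\|d_k'\|^2\le\tfrac12(A+4G).\label{eq:energy}
\end{equation}

\paragraph{Area:}
Suppose $I_k$ is not empty. Let $c$ and $l$ be its center and length, and $c_i$ and $l_i$ those of its pieces. On the $i$th piece, define
\[
\sigma_k(x)=c_i-c,\qquad\omega_k(x)=\tfrac12\bigl(l_i^2/4-(x-c_i)^2\bigr).
\]
Both functions are taken to be zero outside $I_k$. Then $x-c=\sigma_k-\omega_k'$ on each piece, and $\omega_k$ vanishes at the ends of each piece. Two integrations by parts give
\[
\int d_k=-\int(x-c)\,d_k'=-\int\sigma_kd_k'-\int\omega_kd_k'',
\]
the last integral being taken piece by piece. On a piece, $g_k$ and $g_{k-1}$ are both arcs, so Eq.~(\ref{eq:arc}) gives $|d_k''|=|g_k'^2-g_{k-1}'^2|\le|d_k'|$. Hence
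\begin{equation}
\int d_k\le\bigl(\|\sigma_k\|+\|\omega_k\|\bigr)\,\|d_k'\|.\label{eq:area}
\end{equation}
By direct integration, Eq.~(\ref{eq:window}) and $\sum_il_i^3\ge l^3/r_k^2$,
\[
\|\sigma_k\|^2=\frac{l^3-\sum_il_i^3}{12}\le\frac{2a^3}{3}\bigl(1-r_k^{-2}\bigr),\qquad\|\omega_k\|^2=\frac{\sum_il_i^5}{120}\le\frac{4a^5}{15}.
\]
With Eq.~(\ref{eq:corners}), this gives $\sum_k\|\sigma_k\|^2\le\frac{16}{27}a^3T$. Also $\sum_k\|\omega_k\|^2\le\frac{16}{27}a^5T$.

\paragraph{Conclusion:}
Sum Eq.~(\ref{eq:area}) over $k$, and apply the Cauchy--Schwarz inequality and Eq.~(\ref{eq:energy}):
\[
A^2\le\tilde S^2\,(A+4G),\qquad\textrm{where }\tilde S=(1+a)\sqrt{\tfrac8{27}\,a^3T}.
\]
Suppose $G\ge2$. Since $A^2/(A+4G)$ increases with $A$, and $A\ge G^2$,
\[
\tilde S^2\ge\frac{G^3}{G+4}\ge(G-2)^2,
\]
where we used $(G-2)^2(G+4)=G^3-12G+16$. In all cases, then, $G\le\tilde S+2$. Eqs.~(\ref{eq:GA}) and~(\ref{eq:up}) now give our main result.

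\begin{description}
\item[Theorem 2:] \emph{For all $T\ge1$ and $0<\eps\le\frac14$,}
\[
\tfrac12\,e^{-2-\tilde S}\le\cE(T,\eps)\le(1+S)\,e^{12\eps-S},
\]
\emph{where $S=\sqrt{\frac{512}{27}\eps^3T}$, $\tilde S=(1+a)\sqrt{\frac8{27}a^3T}$ and $a=\ln\frac{1+2\eps}{1-2\eps}$.}
\end{description}

This theorem has several consequences:

\begin{itemize}
\item Since $a=4\eps+O(\eps^3)$, we have $\tilde S=(1+O(\eps))S$. For $\delta\le1/100$, the least size that guarantees error $\delta$ is therefore $\Theta(\eps^{-3}\ln^2(1/\delta))$, and more precisely
\[
\frac{27}{512}\,\frac{\ln^2(1/\delta)}{\eps^3}\left(1+O(\eps)+O\Bigl(\frac{\ln\ln(1/\delta)}{\ln(1/\delta)}\Bigr)\right),
\]
with absolute implied constants. This is Eq.~(\ref{eq:main}). The same proof shows that it is also the least size of a read-once branching program that solves the coin problem with error $\delta$.

\item The lower bound allows random edges, unlimited calls to the weak learner, and a graph that depends on the data. The upper bound uses none of these, so they do not improve the leading term.

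\item By Eq.~(\ref{eq:K}), an input meets at most $2L=(\frac9{16}+o(1))\,\eps^{-2}\ln(1/\delta)$ weak classifiers. The bound $\rho^T$ of Adaboost requires $(\frac12+o(1))\,\eps^{-2}\ln(1/\delta)$.

\item By Theorem~1, for small $\delta$ the best matryoshka is larger than the best program by a factor $\Theta(\eps^{3-\tau})$, or about $\eps^{-0.27}$.
\end{itemize}

\section{Discussion and conclusions}\label{sec:disc}

We have found the optimal rate of nested decision trees up to constants, and the optimal size of boosted branching programs up to a factor $1+o(1)$. In both cases the error is exponentially small in $\sqrt T$, and a single weighting rule, Eq.~(\ref{eq:weights}), trains the architecture.

Two features of the model matter for the lower bounds, though not for the upper bounds. First, merged paths are forgotten. The matryoshka of~\cite{G} can also be read as carrying a real-valued score across merges, as do the labeled branching programs of~\cite{MNW}. Our upper bounds improve on $M_2$ under either reading, since they need no score. Our lower bounds do not extend to programs with scores, among which Adaboost is a simple chain.

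Second, each invocation of a classifier is a fresh draw. The upper bounds cover deterministic weak classifiers as a special case. But a deterministic classifier can be read repeatedly with the same answer, and a majority vote then has programs of nearly linear size~\cite{ST}.

Some questions remain open. For a fixed edge, the two exponents in Theorem~2 differ by a factor $1+O(\eps)$, and we have not found the exact value. We have not determined the best constant in Theorem~1 either. Finally, all our bounds concern the training error with known branching probabilities. The cost of estimating these probabilities by sampling remains to be analyzed.

\end{document}
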